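\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\jj}{\mathrm j}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}
\newcommand{\vs}{\mathbf s}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
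\newcommand{\vsig}{\boldsymbol\sigma}
\newcommand{\vkap}{\boldsymbol\kappa}
\newcommand{\sav}{\mathbf s_{\rm av}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mF}{\mathbf F}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mR}{\mathbf R}
\newcommand{\mU}{\mathbf U}
\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}
\newcommand{\mZ}{\mathbf Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Simultaneous Blind Deconvolution and Phase Retrieval of Nonvanishing Fields with Polylogarithmically Many Random Masks per Coherent Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
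Under partially coherent illumination, each coded diffraction pattern of a field is blurred by a known linear image of an unknown source. We give a global recovery guarantee for this simultaneous blind deconvolution and phase retrieval (BDPR) problem. The masks are complex Gaussian, but the linear operators are arbitrary, and the source obeys no subspace, support or sparsity model. We assume that the modulus of the $N$-pixel field is bounded above and below. We also assume that the blur kernels are probability vectors whose $\ell_2$ norms are at most a constant times that of their average, and that this average is not nearly periodic. Let $M$ be the effective number of coherent modes. If the number $I$ of masks satisfies $CM\log^{12}N\le I\le N$, then with high probability a polynomial-time algorithm recovers the field and the kernels from noiseless data to arbitrary precision, up to the trivial ambiguities. For Fej\'er kernels, $2M/3$ masks are necessary even when the source is known. Under weak Gaussian noise, the amplitude error is minimax optimal for every admissible source, up to logarithmic factors and a polynomially small term. We also show that the tensor restricted isometry property used in the surrogate analysis of BDPR fails, for all masks, once every kernel has at least three modes.
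\end{abstract}

\noindent\textbf{Keywords:} Blind deconvolution, Phase retrieval, Partial coherence, Coded diffraction patterns, Sample complexity

\section{Introduction}

Most light, X-ray and electron sources are only partially coherent. Each point of such a source produces a shifted copy of the diffraction pattern, so the detector records the coherent intensity convolved with a scaled image of the source. The source is rarely known accurately, and it is common to estimate it together with the specimen. This is done in diffractive imaging~\cite{clark}, in ptychography~\cite{thibault,chang} and in defocus microscopy~\cite{zhong}.

Li, Tang and Wakin~\cite{ltw} formalized the task as the recovery of a field $\vx$ and a source $\vs$ from
\[
\vy_i=|\mF(\vx\odot\vg_i)|^2\circledast(\mP_i\vs),\qquad i=1,\dots,I,
\]
where the masks $\vg_i$ and the scaling operators $\mP_i$ are known. They restricted the source to a known low-dimensional subspace, $\vs=\mB\vh$, and lifted the problem to rank-one tensor recovery. Liang, Qin, Zhu and Li~\cite{liang} analyzed a surrogate in which the sensing operator satisfies a tensor restricted isometry property (TRIP), and proved local linear convergence of Riemannian gradient descent. For the structured operator they reported experiments with Gaussian $\vg_i$, $\mP_i$ and $\mB$. They left its analysis, including a proof of the TRIP, open.

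The coherent problem is by now well understood. Cand\`es, Li and Soltanolkotabi~\cite{cls,wf} showed that $O(\log^4N)$ random masks suffice. Gross, Krahmer and Kueng~\cite{gkk} reduced this to $O(\log^2N)$, and Huang and Li~\cite{huangli} to the optimal $O(\log N)$. Cai et al.~\cite{cai} proved stability and a benign overparameterized landscape, and Huang and Wang~\cite{huangwang} studied the Gauss--Newton method.

Several other works combine a blur with a loss of phase. Ahmed, Aghasi and Hand~\cite{aah} and Lee et al.~\cite{lee} recover two signals in random subspaces from the Fourier magnitudes of their convolution. The former single out deterministic subspaces as a remaining challenge. Mroueh~\cite{mroueh} and Pinilla, Mishra and Sadler~\cite{pinilla} consider masked, low-resolution data. In all four papers the convolution acts on the field, so it multiplies the Fourier intensities pixel by pixel, whereas partial coherence mixes the pixels. Hohage, Karimi and M\"uller~\cite{hohage} treat partial coherence, but measure intensity correlations. We know of no earlier recovery guarantee for the model above.

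In this work we ask how many masks an unknown source costs. The answer is governed by a classical quantity of optics, the effective number $M$ of coherent modes~\cite{starikov}. For a fixed source of unit mass, $M=1/\|\vs\|_2^2$. This is not a rank. The lifted matrix can have rank $N$ while $M$ is bounded, and it changes with $i$ when $\mP_i$ does. Exact recovery therefore does not reduce to low-rank matrix recovery.

The contributions are as follows. The positive results concern Gaussian masks, fields of modulus bounded above and below, and kernels satisfying (A2) and (A3) of Section~\ref{sec:problem}.
\begin{itemize}
\item If $CM\log^{12}N\le I\le N$, a polynomial-time algorithm recovers the field and all kernels from noiseless data to arbitrary precision (Theorem~\ref{thm:main}). The $\mP_i$ are arbitrary deterministic matrices and no subspace is needed.
\item The linear dependence on $M$ cannot be improved in general, even with designed masks and a known source (Theorem~\ref{thm:lower}).
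\item At relative noise level $\gamma\le M^{-1/2}$, the minimax squared error of the amplitude is $M\gamma^2/I$, up to logarithmic factors and an additive $O(N^{-18})$. This holds for every admissible source, known or unknown (Theorem~\ref{thm:noise}).
\item For nonnegative kernels of unit mass with at least three modes each, no choice of masks gives the TRIP required in~\cite{liang} (Proposition~\ref{prop:trip}).
\end{itemize}

{\bf Notation:} The symbols $\odot$, $\circledast$ and $\circ$ stand for the entrywise product, cyclic convolution and outer product, and $\jj=\sqrt{-1}$. Functions and quotients of vectors are entrywise. Inner products are linear in the first argument, and $\|\cdot\|$ is the operator norm for linear maps. We put $\Lambda=\log N$. The constants in $\lesssim$ and $\asymp$ depend only on the parameter $\mu$ introduced below. ``With high probability'' (w.h.p.) means with probability at least $1-N^{-20}$.

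\section{Preliminaries}

Pixels of the field are indexed by $G=\ZZ_{N_1}\times\ZZ_{N_2}$, with $N=N_1N_2\ge3$. The case $N_2=1$ is the setting of~\cite{ltw,liang}. Detector pixels are indexed by the characters $\chi$ of $G$, and $(\mF\vz)(\chi)=\sum_n\vz(n)\overline{\chi(n)}$. For a matrix $\mH\in\CC^{G\times G}$ and a \emph{lag} $\ell\in G$, we write $\mH_\ell(n)=\mH(n+\ell,n)$ for the $\ell$-th diagonal.

For a random variable $U\ge0$, we write $U\lesssim_*t$ if $\|U\|_{L^{A\Lambda}}\le C(A,\mu)\,t$ for every fixed $A\ge2$. This relation is preserved by products and by maxima of $N^{O(1)}$ variables, and it implies $U\lesssim t$ outside an event of probability $N^{-40}$. We use two standard facts.

\emph{Hypercontractivity}~\cite[Theorem 5.10]{janson}. A polynomial $f$ of degree $d$ in Gaussian variables satisfies $\|f\|_{L^r}\le r^{d/2}\|f\|_{L^2}$ for $r\ge2$. By Minkowski's inequality the same holds for vector-valued $f$. For $d\le4$ we get
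\begin{equation}\label{eq:hyper}
\|f\|_2\lesssim_*\Lambda^{d/2}(\EE\|f\|_2^2)^{1/2}.
\end{equation}

\emph{Matrix Rosenthal inequality}~\cite[Theorem A.1]{cgt}, after symmetrization and dilation. Let $\mZ_i$ be at most $N$ independent centered matrices of size $N^{O(1)}$ with $\|\mZ_i\|\lesssim_*t$. If $\sum\EE\mZ_i\mZ_i^H$ and $\sum\EE\mZ_i^H\mZ_i$ have norm at most $\sigma^2$, then
\begin{equation}\label{eq:ros}
\Big\|\sum_i\mZ_i\Big\|\lesssim_*\sigma\sqrt\Lambda+t\Lambda .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Fix a field $\vx^\star\in\CC^G$, a source $\vs^\star\in\RR^N$, and known matrices $\mP_1,\dots,\mP_I\in\RR^{N\times N}$. We observe
\begin{equation}\label{eq:model}
\vy_i=|\mF(\vx^\star\odot\vg_i)|^2\circledast\vs_i+\ve_i,\qquad \vs_i=\mP_i\vs^\star .
\end{equation}
As in the experiments of~\cite{liang}, the masks have independent $\mathcal{CN}(0,1)$ entries. The noise vectors $\ve_i\sim\mathcal N(\mathbf 0,\gamma^2N^2\mI)$ are independent of each other and of the masks. The mean intensity will be of order $N$, so $\gamma$ is a relative noise level. Define
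\[
\sav=\frac1I\sum_i\vs_i,\qquad M=\frac1{\|\sav\|_2^2},\qquad W=\frac NM .
\]
We assume the following for a known constant $\mu\ge2$.
\begin{enumerate}
\item[(A1)] $\mu^{-1}\le|\vx^\star(n)|\le\mu$ for all $n$.
\item[(A2)] Each $\vs_i$ is a probability vector, and $\|\vs_i\|_2\le\mu\|\sav\|_2$.
\item[(A3)] $\|\sav-\vf\|_2\ge\mu^{-1}\|\sav\|_2$ for every $\vf$ that is invariant under a nontrivial cyclic shift.
\end{enumerate}
Assumption (A1) describes a specimen with bounded absorption and arbitrary phase. Nothing is assumed about the $\mP_i$ beyond what (A2) and (A3) say about the true kernels.

Put $\widehat\vy_i(\ell)=\frac1N\sum_\chi\vy_i(\chi)\chi(\ell)$, define $\widehat\ve_i$ likewise, and let $\kappa_{i\ell}=\sum_\chi\vs_i(\chi)\chi(\ell)$. With $\mX^\star=\vx^\star\vx^{\star H}$, the model becomes
\begin{equation}\label{eq:lag}
\widehat\vy_i(\ell)=\kappa_{i\ell}\,a_{i\ell}(\mX^\star)+\widehat\ve_i(\ell),\qquad
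a_{i\ell}(\mH)=\sum_n\mH_\ell(n)\vg_i(n+\ell)\overline{\vg_i(n)} .
\end{equation}
The $\widehat\ve_i(\ell)$ are uncorrelated, with variance $\gamma^2N$. Let $\kappa_\ell=\frac1I\sum_i\kappa_{i\ell}$. By Parseval's identity, $\sum_\ell|\kappa_\ell|^2=W$, and (A3) is equivalent to
\begin{equation}\label{eq:aper}
\sum_{\ell:\,\chi(\ell)\ne1}|\kappa_\ell|^2\ge W/\mu^2\qquad\text{for all }\chi\ne1 .
\end{equation}
This is automatic if $N$ is prime and $M\le N/2$. Some such condition is necessary. If all kernels are invariant under the shift by $\chi$, then the phase of $\vx^\star$ can be changed freely on each coset of $\ker\chi$.

The \emph{mutual intensity} is the positive semidefinite matrix
\[
\mR=\sum_\chi\sav(\chi)(\chi\odot\vx^\star)(\chi\odot\vx^\star)^H,\qquad \mR_\ell=\kappa_\ell\mX^\star_\ell .
\]
Under (A1) we have $M\asymp(\tr\mR)^2/\tr(\mR^2)$, the usual effective number of modes.

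The data are unchanged if $\vx^\star$ is replaced by $e^{\jj\theta}\chi\odot\vx^\star$ and each $\vs_i$ by its shift $\vs_i(\chi\,\cdot)$. We call $\chi$ a \emph{tilt}, and we seek recovery up to this ambiguity.

\section{Recovery Guarantees}

\subsection{Exact Recovery}

The algorithm is described in Section~\ref{sec:alg}. It uses linear algebra, one semidefinite program, one linear program and $O(\Lambda)$ convex quadratic programs, all of size $N^{O(1)}$. As is customary, we treat these as solved exactly in polynomial time. The algorithm is given $\mu$, but not $M$.

\begin{Theorem}[Exact recovery]\label{thm:main}
There is a constant $C=C(\mu)$ with the following property. Assume (A1)--(A3), $\gamma=0$, and
\begin{equation}\label{eq:count}
CM\log^{12}N\le I\le N .
\end{equation}
With probability at least $1-N^{-4}$, for every $\epsilon\in(0,1)$ the algorithm returns, in time polynomial in $N$ and $\log(1/\epsilon)$, estimates with
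\[
\min_{\theta,\chi}\Big(\|\widehat\vx-e^{\jj\theta}\chi\odot\vx^\star\|_2+\max_i\|\widehat\vs_i-\vs_i(\chi\,\cdot)\|_2\Big)\le\epsilon .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The number of masks does not depend on $\epsilon$.

For a fixed blur, $\mP_i=\mI$, the norm condition in (A2) is void. The theorem then covers every probability vector $\vs^\star$ that satisfies (A3) and~\eqref{eq:count}, whatever its shape. For example, let $N$ be a large prime and let half of the light come from one unknown pixel. Then $M\le4$, and $O(\log^{12}N)$ masks recover the field and all $N$ entries of the source.

For kernels that vary with $i$, the two kernel conditions can be replaced by a bound on the width.

\begin{Corollary}[Arbitrary scaling operators]\label{cor:width}
Let $G=\ZZ_N$ and $\gamma=0$, and assume (A1). Suppose that the $\vs_i=\mP_i\vs^\star$ are probability vectors and that $\sav$ has mass at least $2/3$ on some $w$ consecutive pixels, where $w$ is known. If $C(\mu)\,w\log^{12}N\le I\le N$, then the conclusion of Theorem~\ref{thm:main} holds for the algorithm with one added smoothing step.
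\end{Corollary}

The proof is in Appendix~\ref{app:rest}. If all kernels are supported in the same known window of $w$ pixels and $Iw\le N$, we may take $\vs^\star$ to be their concatenation. In that range the kernels may be completely unrelated.

\subsection{Lower Bounds}

\begin{Theorem}[Necessary number of masks]\label{thm:lower}
Let $G=\ZZ_N$, let $2\le D\le N/2$ be an integer, and let every $\vs_i$ be the Fej\'er kernel with $\kappa_\ell=(1-|\ell|/D)_+$. Then (A2) and (A3) hold with $\mu=2$, and $M=3DN/(2D^2+1)$. For any $I<2M/3$ masks and almost every field, the noiseless data do not determine the field up to phase and tilt, even if the kernel is known.
\end{Theorem}

Thus, in the worst case over sources with $M$ modes, not knowing the source costs at most a polylogarithmic factor. The next observation shows that Theorem~\ref{thm:main} cannot be reached through the TRIP. Let $\mathcal A$ be the sensing operator of~\cite{ltw,liang}, the linear map that sends $\vx\circ\overline\vx\circ\vh$ to $(|\mF(\vx\odot\vg_i)|^2\circledast\mP_i\mB\vh)_i$.

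\begin{Proposition}[Failure of the TRIP]\label{prop:trip}
Let the masks be arbitrary, and let the $\vs_i=\mP_i\mB\vh$ be probability vectors for some $\vh$. Suppose that, for some $c>0$, all rank-one tensors $\mathcal T$ of unit norm satisfy $1-\delta_1\le c\|\mathcal A(\mathcal T)\|_2^2\le1+\delta_1$. Then
\[
\frac{1-\delta_1}{1+\delta_1}\le\max_i\|\vs_i\|_2^2 .
\]
\end{Proposition}

If $\|\vs_i\|_2^2\le1/3$ for all $i$, this forces $\delta_1\ge1/2$, while \cite[Theorem 5.3]{liang} needs a constant below $9/20$. Both statements are proved in Appendix~\ref{app:rest}.

\subsection{Extension to Noisy Measurements}

The algorithm selects a set $S$ of lags. We measure the amplitude error up to scale, and the phase error across the selected lags:
\begin{align*}
\mathrm{err}_{\rm amp}&=\min_{c\in\RR}\frac1N\big\|\log|\widehat\vx|-\log|\vx^\star|-c\big\|_2^2,\\
\mathrm{err}_{\rm ph}&=\min_\chi\frac1{NW}\sum_{\ell\in S}|\kappa_\ell|^2\sum_n|\omega_\chi(n+\ell)-\omega_\chi(n)|^2 .
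\end{align*}
Here $\omega_\chi$ is the unimodular phase factor of $\widehat\vx/(\chi\odot\vx^\star)$.

\begin{Theorem}[Recovery under noise]\label{thm:noise}
Assume (A1)--(A3), \eqref{eq:count} and $0<\gamma^2\le1/M$.
\begin{enumerate}
\item[(1)] The estimate of Section~\ref{sec:refine} satisfies
\[
\EE[\mathrm{err}_{\rm amp}+\mathrm{err}_{\rm ph}]\lesssim\frac{M\gamma^2\log^{12}N}{I}+N^{-18},
\]
and w.h.p.\ $\sum_{\ell\in S}|\kappa_\ell|^2\ge0.99\,W$.
\item[(2)] For every estimator, even one that knows the kernels, some field satisfying (A1) has $\EE\,\mathrm{err}_{\rm amp}\gtrsim M\gamma^2/I$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:rest}. Unlike Theorem~\ref{thm:lower}, part (2) holds for each admissible source separately.

\section{The Algorithm}\label{sec:alg}

We use small constants $\delta,\eta>0$ and $T=\lceil C_1\Lambda\rceil$ iterations. The constants $\delta,\eta,C_1,C$ depend only on $\mu$ and are chosen in this order. Assign each index $i$, independently and uniformly, to one of the batches $\cI_1,\cI_2,\cI_3,\cJ_1,\dots,\cJ_T$, and put $m=I/(T+3)$. By taking $C$ large in~\eqref{eq:count}, we may assume that
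\begin{equation}\label{eq:large}
m/(M\Lambda^{11})\quad\text{and}\quad W/\Lambda^{12}\quad\text{exceed any prescribed constant.}
\end{equation}
The use of fresh batches follows~\cite{njs,cls}. If a step below is undefined, the algorithm returns $\widehat\vx=\mathbf 1$ and $S=\emptyset$.

\subsection{Initialization}\label{sec:init}

As in the spectral method of~\cite{wf}, we start from back-projections. For $b=1,2,3$, let $\mY^b$ have zero main diagonal and
\[
\mY^b_\ell(n)=\frac1m\sum_{i\in\cI_b}\widehat\vy_i(\ell)\overline{\vg_i(n+\ell)}\vg_i(n),\qquad\ell\ne0 .
\]
These matrices estimate $\mR$. A leading eigenvector is not useful, because it may be an unknown mixture of tilted copies of $\vx^\star$. We estimate individual diagonals of $\mR$ instead.

\emph{Step 1: columns.} Let $\widetilde\mR$ minimize $\|\mX-\mY^1\|$ over all $\mX\succeq0$ with diagonal entries at most $\mu^2$. Put
\[
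\widetilde W=\|\widetilde\mR\|_F^2/N,\qquad\mQ=\widetilde\mR(\widetilde\mR+\delta^2\widetilde W\mI)^{-1}.
\]
Obtain $\widehat\mR$ by projecting each entry of $\mQ\mY^2$ onto the disc of radius $\mu^2$.

\emph{Step 2: entries.} Average each diagonal of $\mY^3$, using $\widehat\mR$ to align the phases:
\begin{equation}\label{eq:transport}
\mZ_\ell(n)=\sum_{k\in G}\overline{\widehat\mR_k(n+\ell)}\;\widehat\mR_k(n)\;\mY^3_\ell(n+k).
\end{equation}
The unknown phase of $\kappa_k$ cancels in each term.

\emph{Step 3: lags.} Put $\zeta_\ell=|\mZ_\ell(0)|/\widetilde W$ and $\widehat p_\ell=\frac1{mN}\sum_{i\in\cI_1}|\widehat\vy_i(\ell)|^2+\widetilde W/N$, and let
\[
S_0=\{\ell:\ 2\ell\ne0,\ \zeta_\ell^2\ge\delta\widehat p_\ell\},\qquad
\nu_\ell=\frac{\zeta_\ell^2}{\sum_{k\in S_0}\zeta_k^2},\qquad
\lambda^\pm_S(\chi)=\sum_{\ell\in S}\nu_\ell|\chi(\ell)\pm1|^2 .
\]
Set $L=40\Lambda^2/\delta$ and start from $S=S_0$. While some $\ell\in S$ and $\chi$ violate
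\begin{equation}\label{eq:regular}
|\chi(\ell)-1|^2\le L\,\lambda_S^-(\chi),
\end{equation}
delete that $\ell$ from $S$. The weights are not renormalized.

Condition~\eqref{eq:regular} says that no single lag is much more sensitive to a perturbation of the phase than the average lag. It is what allows sources of arbitrary shape. One deletion can trigger others, but the total loss is always small.

\begin{Lemma}[Pruning]\label{lem:prune}
Let $N\ge8$ and $1\le L\le N$. For every probability vector $\nu$ on a subset $S_0$ of $G$, the deleted lags have total weight at most $40\Lambda^2/L$.
\end{Lemma}

\emph{Step 4: closure.} By linear programming, find real numbers $\alpha_\ell(n)$ of modulus at most $1/20$ such that, for all $k,\ell\in S$ and $n\in G$,
\begin{equation}\label{eq:lp}
\alpha_\ell(n)+\alpha_k(n+\ell)-\alpha_k(n)-\alpha_\ell(n+k)=\arg\frac{\mZ_\ell(n)\mZ_k(n+\ell)}{\mZ_k(n)\mZ_\ell(n+k)} .
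\end{equation}
Here $\arg$ is the principal value. The right side is a closure phase in the sense of interferometry~\cite{jennison}, and it vanishes for $\mR$. Define the weighted shifts
\[
(\mU_\ell\vf)(n+\ell)=e^{\jj(\arg\mZ_\ell(n)-\alpha_\ell(n))}\,\vf(n),\qquad\ell\in S .
\]
By~\eqref{eq:lp} these unitary matrices commute. Let $\vx_0$ be a joint eigenvector of norm $\sqrt N$, with $\mU_\ell\vx_0=c_\ell\vx_0$.

From now on we work in logarithmic coordinates. Let $V=\{\vu\in\CC^G:\sum_n\vu(n)=0\}$, regarded as a real vector space, and put
\[
\vx^{\vu}=\vx_0\odot e^{\vu},\qquad\mX^{\vu}=\vx^{\vu}(\vx^{\vu})^H,\qquad D_\ell\vu(n)=\vu(n+\ell)+\overline{\vu(n)} .
\]
Then $\mX^{\vu+\vv}_\ell=\mX^{\vu}_\ell\odot e^{D_\ell\vv}$. The iterates will stay in the polytope
\[
\cU=\{\vu\in V:\ \|\re\vu\|_\infty\le2\log\mu,\ \ \|\im D_\ell\vu\|_\infty\le1/5\text{ for all }\ell\in S\}.
\]
Finally, write $p_\ell=\frac1I\sum_i|\kappa_{i\ell}|^2+\frac1M$.

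\begin{Theorem}[Initializer accuracy]\label{thm:init}
Assume (A1)--(A3), \eqref{eq:count} and $\gamma^2\le1/M$. W.h.p.\ Steps 1--4 are well defined, $|\vx_0|\equiv1$, and the following hold.
\begin{enumerate}
\item[(1)] $\sum_{\ell\notin S}|\kappa_\ell|^2\le W/(100\mu^2)$, and $\zeta_\ell^2\asymp W\nu_\ell\asymp p_\ell\asymp|\kappa_\ell|^2$ for $\ell\in S$.
\item[(2)] There are a tilt $\chi_0$, a scalar $\rho$ with $|\rho|\asymp1$, and $\vu^\star\in\cU$ such that $\chi_0\odot\vx^\star=\rho\,\vx^{\vu^\star}$. Moreover, $|\arg(\overline{\chi_0(\ell)}\,\kappa_\ell\,\overline{c_\ell})|\le1/10$ for $\ell\in S$.
\end{enumerate}
\end{Theorem}

Lemma~\ref{lem:prune} and Theorem~\ref{thm:init} are proved in Appendices~\ref{app:prune} and~\ref{app:init}.

\subsection{Linear Convergence}\label{sec:refine}

We give $V$ and $\CC^{\cJ_t\times S}$ the real inner products associated with the norms
\[
\|\vu\|_S^2=\frac1N\sum_{\ell\in S}\nu_\ell\|D_\ell\vu\|_2^2,\qquad
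\|\vq\|_\nu^2=\frac1m\sum_{i\in\cJ_t}\sum_{\ell\in S}\nu_\ell|q_{i\ell}|^2 .
\]
For a trial field $\vx^{\vu}$, the data suggest the kernel coefficients $\vr_t(\vu)$ below. For the tilt $\chi$, the model allows the subspace $\cK_{t,\chi}$:
\[
\vr_t(\vu)=\Big(\frac{\widehat\vy_i(\ell)}{a_{i\ell}(\mX^{\vu})}\Big)_{i\in\cJ_t,\ell\in S},\qquad
\cK_{t,\chi}=\Big\{\Big(\chi(\ell)\sum_\psi(\mP_i\vs)(\psi)\psi(\ell)\Big)_{i\in\cJ_t,\ell\in S}:\ \vs\in\RR^N\Big\}.
\]
For $\vf\in V$, let $\mH^{\vf}$ have diagonals $\mH^{\vf}_\ell=\frac{\nu_\ell c_\ell}{N\zeta_\ell}\,D_\ell\vf/\overline{\mX^{\vu}_\ell}$ for $\ell\in S$, and zero diagonals otherwise. Define the linear map $\cB_{t,\vu}:\CC^{\cJ_t\times S}\to V$ by
\begin{equation}\label{eq:B}
\langle\cB_{t,\vu}\vq,\vf\rangle_S=\re\frac1m\sum_{i\in\cJ_t}\sum_{\ell\in S}q_{i\ell}\,a_{i\ell}(\mX^{\vu})\,\overline{a_{i\ell}(\mH^{\vf})}\qquad(\vf\in V).
\end{equation}
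Start from $\vu_0=\mathbf 0$. For $t=1,\dots,T$, let $\widehat\vkap_t$ be a point of $\bigcup_\chi\cK_{t,\chi}$ nearest to $\vr_t(\vu_{t-1})$, and set
\begin{equation}\label{eq:update}
\vu_t=\Pi_{\cU}\Big(\vu_{t-1}+\eta\,\cB_{t,\vu_{t-1}}\big(\vr_t(\vu_{t-1})-\widehat\vkap_t\big)\Big),
\end{equation}
where $\Pi_\cU$ is the projection in $\|\cdot\|_S$. With noisy data, the output is $\widehat\vx=\vx^{\vu_T}$.

The elimination of the source is in the spirit of variable projection~\cite{golub}. The estimate $\widehat\vkap_t$ is crude, since it divides by numbers that can be small. The iteration works because $\cB_{t,\vu}$ nearly annihilates any fixed subspace of dimension $O(N)$, and hence every error that the source model allows.

\begin{Theorem}[Linear convergence]\label{thm:conv}
Under the assumptions of Theorem~\ref{thm:init}, there are $c=c(\mu)\in(0,1)$ and an event $\cE$ of probability at least $1-N^{-18}$, on which the conclusions of that theorem hold, such that
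\[
\big(\EE\big[1_\cE\|\vu_t-\vu^\star\|_S^2\big]\big)^{1/2}\lesssim(1-c)^t+\gamma\sqrt{M\Lambda^{11}/m},\qquad0\le t\le T .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:conv}.

\subsection{Arbitrary Precision from the Same Masks}\label{sec:exact}

For noiseless data, let $\Psi_\chi(\vu)$ collect, for $t=1,\dots,T$, the components of $\vr_t(\vu)$ orthogonal to $\cK_{t,\chi}$. For each $\chi$, run $O(\log(N/\epsilon))$ Gauss--Newton steps
\[
\vu\leftarrow\vu-\Psi_\chi'(\vu)^\dagger\Psi_\chi(\vu)
\]
from $\vu_T$. Discard a run if it is undefined or moves farther than $2N^{-4a}$ from $\vu_T$, where $a$ is the absolute constant of Appendix~\ref{app:main}. Among the remaining endpoints, keep the one with the smallest residual $\|\Psi_\chi(\vu)\|$.

Let $\widehat\vx$ be the positive multiple of $\vx^{\vu}$ with $a_{10}(\widehat\vx\widehat\vx^H)=\widehat\vy_1(0)$. Let $\widehat\vs_i$ be the kernel with coefficients $\widehat\vy_i(\ell)/a_{i\ell}(\widehat\vx\widehat\vx^H)$, $\ell\in G$.

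\section{Conclusion}

For Gaussian masks and fields of modulus bounded above and below, the cost of an unknown source satisfying (A2) and (A3) is set by its number of coherent modes. Up to logarithmic factors, $M$ masks suffice, and for some sources they are necessary. Neither a source subspace nor randomness in the scaling operators is needed.

The guarantee holds for each fixed field and source, not uniformly, and we have not optimized the logarithmic exponent or the running time. We do not treat chirp masks or fields with opaque regions. We also make no claim about the landscape of the least-squares loss of~\cite{liang}.

\begin{thebibliography}{99}\small
\bibitem{clark} J.~N. Clark, X. Huang, R. Harder, I.~K. Robinson, High-resolution three-dimensional partially coherent diffraction imaging, Nat. Commun. 3 (2012) 993.
\bibitem{thibault} P. Thibault, A. Menzel, Reconstructing state mixtures from diffraction measurements, Nature 494 (2013).
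\bibitem{chang} H. Chang, P. Enfedaque, Y. Lou, S. Marchesini, Partially coherent ptychography by gradient decomposition of the probe, arXiv:1710.07382.
\bibitem{zhong} J. Zhong, L. Tian, J. Dauwels, L. Waller, Partially coherent phase imaging with simultaneous source recovery, Biomed. Opt. Express 6 (2015).
\bibitem{ltw} S. Li, G. Tang, M.~B. Wakin, Simultaneous blind deconvolution and phase retrieval with tensor iterative hard thresholding, Proc. ICASSP, 2019.
\bibitem{liang} X. Liang, Z. Qin, Z. Zhu, S. Li, Landscape analysis of simultaneous blind deconvolution and phase retrieval via structured low-rank tensor recovery, arXiv:2509.10834.
\bibitem{cls} E.~J. Cand\`es, X. Li, M. Soltanolkotabi, Phase retrieval from coded diffraction patterns, Appl. Comput. Harmon. Anal. 39 (2015).
\bibitem{wf} E.~J. Cand\`es, X. Li, M. Soltanolkotabi, Phase retrieval via Wirtinger flow: theory and algorithms, IEEE Trans. Inf. Theory 61 (2015).
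\bibitem{gkk} D. Gross, F. Krahmer, R. Kueng, Improved recovery guarantees for phase retrieval from coded diffraction patterns, Appl. Comput. Harmon. Anal. 42 (2017).
\bibitem{huangli} G. Huang, S. Li, PhaseLift for coded diffraction patterns: optimal sampling rate, arXiv:2608.02450.
\bibitem{cai} J.-F. Cai, Z. Jin, T. Wu, R. Xia, Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns, arXiv:2609.30825.
\bibitem{huangwang} M. Huang, T. Wang, The Gauss--Newton method for phase retrieval from coded diffraction patterns, arXiv:2610.18021.
\bibitem{aah} A. Ahmed, A. Aghasi, P. Hand, Blind deconvolutional phase retrieval via convex programming, arXiv:1806.08091.
\bibitem{lee} K. Lee, S. Bahmani, Y. Eldar, J. Romberg, Phase retrieval of low-rank matrices by anchored regression, arXiv:1910.11477.
\bibitem{mroueh} Y. Mroueh, Robust phase retrieval and super-resolution from one bit coded diffraction patterns, arXiv:1402.2255.
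\bibitem{pinilla} S. Pinilla, K.~V. Mishra, B.~M. Sadler, Non-convex recovery from phaseless low-resolution blind deconvolution measurements using noisy masked patterns, arXiv:2111.13670.
\bibitem{hohage} T. Hohage, M. Karimi, B. M\"uller, Holographic X-ray phase contrast imaging with partial coherence: uniqueness and reconstructions from intensity correlations, arXiv:2605.30146.
\bibitem{starikov} A. Starikov, Effective number of degrees of freedom of partially coherent sources, J. Opt. Soc. Am. 72 (1982).
\bibitem{janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.
\bibitem{cgt} R.~Y. Chen, A. Gittens, J.~A. Tropp, The masked sample covariance estimator: an analysis using matrix concentration inequalities, Inf. Inference 1 (2012).
\bibitem{njs} P. Netrapalli, P. Jain, S. Sanghavi, Phase retrieval using alternating minimization, IEEE Trans. Signal Process. 63 (2015).
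\bibitem{jennison} R.~C. Jennison, A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent, Mon. Not. R. Astron. Soc. 118 (1958).
\bibitem{golub} G.~H. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973).
\bibitem{kv} V.~A. Kaimanovich, A.~M. Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. 11 (1983).
\end{thebibliography}

\appendix

\section{Estimates for Masked Autocorrelations}\label{app:tools}

In this appendix, sums involving $a_{i\ell}$ or matrix diagonals run over $\ell\ne0$, and $(r,r')$ is either $(2,\infty)$ or $(\infty,2)$. We omit the index $i$ for a single mask.

\begin{Lemma}\label{lem:var}
For fixed $\mA,\mH$ and $\ell,k\ne0$, we have $\EE\,a_\ell(\mA)\overline{a_k(\mH)}=1_{\ell=k}\langle\mA_\ell,\mH_\ell\rangle$. Moreover,
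\[
\Var\sum_\ell a_\ell(\mA)\overline{a_\ell(\mH)}\le8N\sum_\ell\|\mA_\ell\|_r^2\|\mH_\ell\|_{r'}^2 .
\]
\end{Lemma}

\begin{proof}
The first claim is Wick's formula. For the second, expand
\[
\sum_{\ell,n,n'}\mA_\ell(n)\overline{\mH_\ell(n')}\;\vg(n+\ell)\,\vg(n')\,\overline{\vg(n)}\,\overline{\vg(n'+\ell)}
\]
in Wick products. Since $\ell\ne0$, every contraction forces $n=n'$. The component of degree two is
\[
\sum_{\ell,n}\mA_\ell(n)\overline{\mH_\ell(n)}\big(|\vg(n)|^2+|\vg(n+\ell)|^2-2\big),
\]
whose $L^2$ norm is at most $2\sum_\ell\|\mA_\ell\odot\mH_\ell\|_2$. The ordered quadruple of pixels determines $(\ell,n,n')$, so the component of degree four has squared norm at most $2!\,2!\sum_\ell\|\mA_\ell\|_2^2\|\mH_\ell\|_2^2$. Each of the two squared norms is at most $4N\sum_\ell\|\mA_\ell\|_r^2\|\mH_\ell\|_{r'}^2$.
\end{proof}

\begin{Lemma}\label{lem:small}
Let $|\vx|\asymp1$ and $2\ell\ne0$, and write $a=a_\ell(\vx\vx^H)$. Then $\mathbb P(|a|\le t)\lesssim t^2/N+e^{-c_0N}$ for some $c_0=c_0(\mu)>0$. Consequently,
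\[
\EE\big[|a|^{-2}1_{|a|\ge N^{-12}}\big]\lesssim\Lambda/N .
\]
\end{Lemma}

\begin{proof}
Choose greedily a set $E$ of at least $N/5$ pixels whose triples $\{n-\ell,n,n+\ell\}$ are disjoint. Put $\vz=\vx\odot\vg$ and condition on $\vz$ outside $E$. Then $a$ is a Gaussian vector in $\RR^2$. For $|\omega|=1$, the variance of $\re(\overline\omega a)$ is comparable to
\[
\sum_{n\in E}|\omega\vz(n-\ell)+\overline\omega\vz(n+\ell)|^2\ge\sum_{n\in E}|\vz(n-\ell)|^2-2\Big|\sum_{n\in E}\vz(n-\ell)\overline{\vz(n+\ell)}\Big| .
\]
By Bernstein's inequality, the right side is $\gtrsim N$ except with probability $O(e^{-c_0N})$. In that case the conditional density of $a$ is $\lesssim1/N$. For the last claim, integrate $\mathbb P(|a|^{-2}>t)$ over $0<t<N^{24}$.
\end{proof}

We now record what the random batches inherit. By (A2), $\sum_{\ell\in G}p_\ell\lesssim W$. Also $\max(|\kappa_\ell|^2,\gamma^2,1/M)\le p_\ell\le2$. For a batch $\cJ$, let $\kappa^\cJ_\ell=\frac1m\sum_{i\in\cJ}\kappa_{i\ell}$. Since $|\kappa_{i\ell}|\le1$ and $\Lambda/m$ is much smaller than $p_\ell$, Bernstein's inequality gives, w.h.p.\ for all batches and lags,
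\begin{equation}\label{eq:batch}
|\cJ|\le2m,\qquad|\kappa^\cJ_\ell-\kappa_\ell|^2\lesssim\frac{p_\ell\Lambda}m,\qquad\frac1m\sum_{i\in\cJ}|\kappa_{i\ell}|^2+\frac1M\asymp p_\ell .
\end{equation}
We condition on such a partition throughout. Let $\mA$, $\mH$ and numbers $\kappa'_{i\ell}$ with $|\kappa'_{i\ell}|\lesssim|\kappa_{i\ell}|$ be fixed. By Lemma~\ref{lem:var}, the variable
\[
\Xi=\frac1m\sum_{i\in\cJ}\sum_\ell\big(\kappa'_{i\ell}a_{i\ell}(\mA)+\widehat\ve_i(\ell)\big)\overline{a_{i\ell}(\mH)}
\]
satisfies
\begin{equation}\label{eq:var}
\EE\,\Xi=\sum_\ell\Big(\frac1m\sum_{i\in\cJ}\kappa'_{i\ell}\Big)\langle\mA_\ell,\mH_\ell\rangle,\qquad
\Var\Xi\lesssim\frac Nm\sum_\ell\big(p_\ell\|\mA_\ell\|_r^2\|\mH_\ell\|_{r'}^2+\gamma^2\|\mH_\ell\|_2^2\big).
\end{equation}
In particular, for $\ell\ne0$ and fixed $\mH$,
\begin{equation}\label{eq:varY}
\EE\mY^b_\ell=\kappa^{\cI_b}_\ell\mX^\star_\ell,\qquad\Var\langle\mY^b,\mH\rangle\lesssim\frac Nm\sum_\ell p_\ell\|\mH_\ell\|_2^2 .
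\end{equation}

\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

\begin{proof}
The potential is the entropy of a random walk, integrated over all time scales. The link between entropy increments and near-invariance under shifts is classical~\cite{kv}.

For rates $\omega_\ell\ge0$, let $\pi_t$ be the law at time $t$ of the walk on $G$ that starts at $0$ and jumps by $\ell$ at rate $\omega_\ell$. With $H$ the Shannon entropy, put
\[
\Phi(\omega)=\int_{1/8}^{N^3}H(\pi_t)\,\frac{dt}t\in[0,4\Lambda^2].
\]
This function is continuous. We have $\partial\pi_t/\partial\omega_\ell=t(\pi_t(\cdot-\ell)-\pi_t)$. For $\omega_\ell>0$ and any $\chi$, Pinsker's inequality therefore gives
\begin{align*}
\frac1t\frac{\partial H(\pi_t)}{\partial\omega_\ell}=\mathrm{KL}\big(\pi_t(\cdot-\ell)\,\|\,\pi_t\big)
&\ge\frac12|\chi(\ell)-1|^2\Big|\sum_n\pi_t(n)\chi(n)\Big|^2\\
&=\frac12|\chi(\ell)-1|^2\exp\Big(-t\sum_k\omega_k|\chi(k)-1|^2\Big).
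\end{align*}

Suppose that $\ell$ is deleted from $S$ because of $\chi$. Put $\lambda=|\chi(\ell)-1|^2/L$, so that $\lambda>\lambda_S^-(\chi)$. Since $\chi(\ell)\ne1$, we have $|\chi(\ell)-1|\ge4/N$, and hence $N^{-3}\le\lambda\le4$. Start from $\omega=\nu1_S$ and lower $\omega_\ell$ to zero. Along the way,
\[
\frac{\partial\Phi}{\partial\omega_\ell}\ge\frac{L\lambda}2\int_{1/8}^{N^3}e^{-t\lambda}\,dt\ge\frac L2\big(e^{-1/2}-e^{-1}\big)\ge\frac L{10}.
\]
The deletion thus lowers $\Phi$ by at least $L\nu_\ell/10$. Summing over the deletions proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

\begin{proof}
Until $\delta$ is fixed, the implied constants do not depend on it. We use~\eqref{eq:large} freely.

\emph{Step 1.} The $i$-th summand of $m\mY^1$ is $\operatorname{diag}(\overline{\vg_i})\,\mathbf C_i\operatorname{diag}(\vg_i)$, where $\mathbf C_i$ is a convolution matrix with eigenvalues $\sum_{\ell\ne0}\widehat\vy_i(\ell)\overline{\chi(\ell)}$. By Lemma~\ref{lem:var} and (A2), these have second moment $\lesssim NW$. By~\eqref{eq:hyper}, the summand has norm $\lesssim_*\Lambda^2\sqrt{NW}$. Now \eqref{eq:ros} and~\eqref{eq:batch} give
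\[
\|\mY^1-\EE\mY^1\|\lesssim_*\Lambda^3\sqrt{NW/m},\qquad
\|\EE\mY^1-\mR\|\lesssim1+\sum_{\ell\ne0}|\kappa_\ell^{\cI_1}-\kappa_\ell|\lesssim1+\sqrt{NW\Lambda/m}.
\]
Since $\sqrt{NW/m}=W\sqrt{M/m}$, w.h.p.\ $\|\mY^1-\mR\|\le\delta^2W$. The matrix $\mR$ is feasible, so
\[
\|\widetilde\mR-\mR\|\le2\delta^2W,\qquad\|\widetilde\mR-\mR\|_F^2\le(\tr\widetilde\mR+\tr\mR)\,\|\widetilde\mR-\mR\|\lesssim\delta^2NW .
\]
As $\|\mR\|_F^2\asymp NW$, we get $\widetilde W\asymp W$ for small $\delta$.

Condition on $\cI_1$, put $\tau=\delta^2\widetilde W$, and write
\[
\mQ\mY^2-\mR=-(\mI-\mQ)\mR+\mQ(\EE\mY^2-\mR)+\mQ(\mY^2-\EE\mY^2).
\]
We bound the squared norm of the $n$-th column of each term. For the first it is at most
\[
\mR(n,n)\,\|(\mI-\mQ)\mR(\mI-\mQ)\|\le\mu^2\big(\tau+\|\mR-\widetilde\mR\|\big)\lesssim\delta^2W .
\]
For the second it is $\lesssim1+W\Lambda/m$, by~\eqref{eq:batch}. For the third, apply~\eqref{eq:varY} to each entry of the column and use $\mQ^2\preceq\widetilde\mR/\tau$. The expected squared norm is
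\[
\lesssim\frac Nm\sum_\ell p_\ell\,\mQ^2(n+\ell,n+\ell)\lesssim\frac{NW}{m\tau}\asymp\frac{MW}{m\delta^2}.
\]
We apply~\eqref{eq:hyper} with $d=4$. The entries of $\mR$ lie in the disc of radius $\mu^2$, so the projection does not increase any error. Hence, w.h.p.,
\begin{equation}\label{eq:cols}
\max_n\|(\widehat\mR-\mR)(:,n)\|_2\lesssim\delta\sqrt W .
\end{equation}

\emph{Step 2.} Condition also on $\cI_2$, and fix $n$ and $\ell\ne0$. Let $h(k)=\overline{\widehat\mR_k(n+\ell)}\,\widehat\mR_k(n)$, and define $h^\star$ in the same way from $\mR$. Direct multiplication gives
\[
\sum_kh^\star(k)\mR_\ell(n+k)=\beta_\ell(n)\mR_\ell(n),\qquad
\beta_\ell(n)=\sum_k|\kappa_k|^2|\vx^\star(n+k)|^2|\vx^\star(n+k+\ell)|^2\asymp W .
\]
The columns of $\mR$ have norm $\lesssim\sqrt W$. Hence \eqref{eq:cols} and Cauchy--Schwarz give $\|h-h^\star\|_1\lesssim\delta W$ and $\|h\|_1\lesssim W$. Also $\|h\|_\infty\lesssim1$, so $\|h\|_2^2\lesssim W$. By \eqref{eq:batch} and~\eqref{eq:varY},
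\[
|\EE\mZ_\ell(n)-\beta_\ell(n)\mR_\ell(n)|\lesssim\delta W\sqrt{p_\ell},\qquad\Var\mZ_\ell(n)\lesssim p_\ell W^2M/m .
\]
By~\eqref{eq:hyper}, w.h.p.\ for all $n$ and $\ell\ne0$,
\begin{equation}\label{eq:entry}
|\mZ_\ell(n)-\beta_\ell(n)\mR_\ell(n)|\lesssim\delta W\sqrt{p_\ell}.
\end{equation}

\emph{Step 3.} For $\ell\ne0$, the first term of $\widehat p_\ell$ has mean comparable to $\frac1m\sum_{i\in\cI_1}(|\kappa_{i\ell}|^2+\gamma^2)$. By hypercontractivity its variance is $\lesssim p_\ell/m\le p_\ell^2M/m$. Thus \eqref{eq:hyper} and~\eqref{eq:batch} give $\widehat p_\ell\asymp p_\ell$ w.h.p.

If $\ell\in S_0$ and $\delta$ is small, then~\eqref{eq:entry} forces $|\kappa_\ell|^2\gtrsim\delta p_\ell$. Therefore
\begin{equation}\label{eq:rel}
\mZ_\ell(n)=\beta_\ell(n)\mR_\ell(n)\big(1+O(\sqrt\delta)\big)\ \text{ for all }n,\qquad\zeta_\ell\asymp|\kappa_\ell| .
\end{equation}
If $\ell\notin S_0$ and $2\ell\ne0$, then~\eqref{eq:entry} forces $|\kappa_\ell|^2\lesssim\delta p_\ell$. At most four lags have $2\ell=0$. Hence $\sum_{\ell\notin S_0}|\kappa_\ell|^2\lesssim\delta W$, and $\nu_\ell\asymp|\kappa_\ell|^2/W$ on $S_0$. By Lemma~\ref{lem:prune}, $\sum_{\ell\notin S}|\kappa_\ell|^2\lesssim\delta W$ as well.

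Fix $\delta$ so small that this sum is at most $W/(100\mu^2)$ and the phase errors $\alpha^\star_\ell(n)=\arg(\mZ_\ell(n)/\mR_\ell(n))$ in~\eqref{eq:rel} have modulus at most $1/20$. This proves (1). By~\eqref{eq:aper}, every $\chi\ne1$ has $\chi(k)\ne1$ for some $k\in S$.

\emph{Step 4.} The quotient in~\eqref{eq:lp} is positive when $\mZ$ is replaced by $\mR$. Hence $\alpha^\star$ is feasible. Let $\alpha$ be any solution and put $d_\ell=\alpha_\ell^\star-\alpha_\ell$. Then $|d_\ell|\le1/10$ and
\[
d_k(n+\ell)-d_k(n)=d_\ell(n+k)-d_\ell(n).
\]
Write $d_\ell=\sum_\chi\widehat d_\ell(\chi)\chi$. The identity becomes $(\chi(\ell)-1)\widehat d_k(\chi)=(\chi(k)-1)\widehat d_\ell(\chi)$. For $\chi\ne1$, choose $k\in S$ with $\chi(k)\ne1$ and set $\widehat\phi(\chi)=\widehat d_k(\chi)/(\chi(k)-1)$. This defines a real function $\phi$ of mean zero with
\[
d_\ell(n)=\phi(n+\ell)-\phi(n)+\theta_\ell\qquad(\ell\in S),
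\]
where $\theta_\ell$ is the mean of $d_\ell$. In particular, $|\theta_\ell|\le1/10$ and $|\phi(n+\ell)-\phi(n)|\le1/5$.

Put $\vz=e^{\jj\phi}\odot\vx^\star/|\vx^\star|$. The weight of $\mU_\ell$ at $n$ equals $e^{\jj\theta_\ell}\frac{\kappa_\ell}{|\kappa_\ell|}\vz(n+\ell)\overline{\vz(n)}$. The $N$ vectors $\chi\odot\vz$ are therefore joint eigenvectors, with eigenvalues $\overline{\chi(\ell)}e^{\jj\theta_\ell}\kappa_\ell/|\kappa_\ell|$. Different $\chi$ give different families of eigenvalues. So $\vx_0$ is a unimodular multiple of $\chi_0\odot\vz$ for some $\chi_0$. Claim (2) follows with
\[
\vu^\star=\log|\vx^\star|-\frac1N\sum_n\log|\vx^\star(n)|-\jj\phi .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We condition on the first three batches and assume the conclusions of Theorem~\ref{thm:init}. Put $\chi_\star=\overline{\chi_0}$ and $\kappa'_{i\ell}=|\rho|^2\chi_\star(\ell)\kappa_{i\ell}$. Then
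\begin{equation}\label{eq:gauge}
\widehat\vy_i(\ell)=\kappa'_{i\ell}\,a_{i\ell}(\mX^{\vu^\star})+\widehat\ve_i(\ell),\qquad\vkap'_t:=(\kappa'_{i\ell})_{i\in\cJ_t,\ell\in S}\in\cK_{t,\chi_\star}.
\end{equation}

\begin{Lemma}\label{lem:geom}
The following hold for $\vu\in V$ and $\ell\in S$.
\begin{enumerate}
\item[(1)] $\|D_\ell\vu\|_2^2\lesssim N\Lambda^2\|\vu\|_S^2$, $\ \|\re\vu\|_2^2\lesssim N\|\vu\|_S^2$, and $\|\vu\|_2^2\lesssim N^3\|\vu\|_S^2$.
\item[(2)] $V$ has an orthonormal basis whose elements satisfy $\|D_\ell\vf\|_\infty\lesssim\Lambda$.
\item[(3)] $V$ is an orthogonal sum $V_{\rm lo}\oplus V_{\rm hi}$ with $\dim V_{\rm lo}\le4N/|S|$ and $\|\vu\|_2^2\lesssim N\Lambda^2\|\vu\|_S^2$ on $V_{\rm hi}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\re\vu=\sum_\chi b^+_\chi\chi$ and $\im\vu=\sum_\chi b^-_\chi\chi$. Then
\[
\|D_\ell\vu\|_2^2=N\sum_{\chi,\pm}|\chi(\ell)\pm1|^2|b_\chi^\pm|^2,\qquad\|\vu\|_S^2=\sum_{\chi,\pm}\lambda_S^\pm(\chi)|b^\pm_\chi|^2 .
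\]
Since $\sav\ge0$, we have $\sum_{\ell\in G}|\kappa_\ell|^2\chi(\ell)=N\sum_\psi\sav(\psi)\sav(\psi\chi)\ge0$. Hence $\sum_{\ell\in G}|\kappa_\ell|^2|\chi(\ell)+1|^2\ge2W$, and Theorem~\ref{thm:init}(1) gives $\lambda_S^+\gtrsim1$. In the same way, \eqref{eq:aper} gives $\lambda_S^-(\chi)\gtrsim N^{-2}$ for $\chi\ne1$. Together with~\eqref{eq:regular}, we get $|\chi(\ell)\pm1|^2\lesssim\Lambda^2\lambda_S^\pm(\chi)$. This proves (1).

For (2), take one $\chi\ne1$ from each conjugate pair, and normalize the nonzero functions among $\re\chi$, $\im\chi$, $\jj\re\chi$ and $\jj\im\chi$.

For (3), let $V_{\rm lo}$ be spanned by the imaginary basis vectors with $\lambda^-_S(\chi)\le1/L$. For such $\chi$, \eqref{eq:regular} gives $\re\chi(\ell)\ge1/2$ on $S$. Since $\sum_\chi|\sum_{\ell\in S}\chi(\ell)|^2=N|S|$, there are at most $4N/|S|$ such characters. On the complement all eigenvalues are $\gtrsim\Lambda^{-2}$.
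\end{proof}

For $\vu\in\cU$ and $\ell\in S$, the matrices $\mH^{\vf}$ satisfy
\begin{equation}\label{eq:H}
|\mH^{\vf}_\ell(n)|^2\asymp\frac{\nu_\ell}{N^2W}|D_\ell\vf(n)|^2,\qquad\langle\mX^{\vu}_\ell,\mH^{\vf}_\ell\rangle=0 .
\end{equation}
The second relation holds because $D_\ell\vf$ has mean zero. In the next two lemmas we fix a batch and omit $t$.

\begin{Lemma}[Insensitivity to the source]\label{lem:cross}
Fix $\vu\in\cU$ and a real subspace $\cK\subset\CC^{\cJ\times S}$ of dimension $d\le2N$. Then the restriction of $\cB_{\vu}$ to $\cK$ has norm $\lesssim_*\sqrt{M\Lambda^8/m}$.
\end{Lemma}

\begin{proof}
We view $\CC^S$ as a real Euclidean space. Let $\mathbf E$ be an isometry from $\RR^d$ onto $\{(\sqrt{\nu_\ell}\sigma_{i\ell}):\vsig\in\cK\}$, with blocks $\mathbf E_i:\RR^d\to\CC^S$. Thus $\sum_i\mathbf E_i^\top\mathbf E_i=\mI$. Define $\mA_i:V\to\CC^S$ by
\[
(\mA_i\vf)(\ell)=\nu_\ell^{-1/2}\,\overline{a_{i\ell}(\mX^{\vu})}\,a_{i\ell}(\mH^{\vf}).
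\]
By~\eqref{eq:B}, the norm in question is $m^{-1/2}\|\sum_i\mathbf E_i^\top\mA_i\|$. The $\mA_i$ are independent, and they are centered by Lemma~\ref{lem:var} and~\eqref{eq:H}.

We first bound $\|\mA_i\|$. Put $\vz=\vg_i/\overline{\vx^{\vu}}$ and
\[
(\Gamma\vf)(\ell)=\sum_nD_\ell\vf(n)\,\vz(n+\ell)\overline{\vz(n)},\qquad\ell\in S .
\]
Then $\nu_\ell^{-1}|a_{i\ell}(\mH^{\vf})|^2\asymp|(\Gamma\vf)(\ell)|^2/(N^2W)$. The vector $\Gamma\vf$ is a sum of two cross-correlations of $\vf\odot\vz$ with $\vz$, so
\[
\|\Gamma\vf\|_2\le2\|\mF\vz\|_\infty\|\vz\|_\infty\|\vf\|_2 .
\]
By \eqref{eq:hyper} and Lemma~\ref{lem:geom}(3), $\|\Gamma\|^2\lesssim_*N^2\Lambda^4$ on $V_{\rm hi}$. On $V_{\rm lo}$, Lemmas~\ref{lem:var} and~\ref{lem:geom} give
\[
\EE\|\Gamma\|_F^2\lesssim\frac N{|S|}\cdot|S|\cdot N\Lambda^2,
\]
and~\eqref{eq:hyper} yields the same bound there. Since $\max_{\ell\in S}|a_{i\ell}(\mX^{\vu})|^2\lesssim_*N\Lambda^2$, we obtain $\|\mA_i\|^2\lesssim_*M\Lambda^6$. It follows that
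\[
\Big\|\sum_i\mathbf E_i^\top\,\EE[\mA_i\mA_i^\top]\,\mathbf E_i\Big\|\lesssim M\Lambda^6 .
\]

For the other variance, let $\|\vf\|_S=1$ and $\mathbf b\in\CC^S$. Lemma~\ref{lem:var} with $(r,r')=(\infty,2)$, \eqref{eq:H} and Lemma~\ref{lem:geom}(1) give
\[
\EE|\langle\mathbf b,\mA_i\vf\rangle|^2\lesssim N\sum_{\ell\in S}|\mathbf b(\ell)|^2\,\frac{\|D_\ell\vf\|_2^2}{N^2W}\lesssim\frac{\Lambda^2}W\|\mathbf b\|_2^2 .
\]
Apply this to the columns of the $\mathbf E_i$, whose squared norms add up to $d$. We get
\[
\sum_i\EE\|\mathbf E_i^\top\mA_i\vf\|_2^2\lesssim d\Lambda^2/W\lesssim M\Lambda^2 .
\]
Now~\eqref{eq:ros} gives $\|\sum_i\mathbf E_i^\top\mA_i\|\lesssim_*\sqrt M\Lambda^4$.
\end{proof}

\begin{Lemma}[One step]\label{lem:step}
There are $\eta,c\in(0,1)$ and $C_2$, depending only on $\mu$, with the following property. Fix $\vu\in\cU$, $\vv\in V$, and numbers $\omega_\ell(n)$ with $\frac12\mu^{-8}\le|\omega_\ell(n)|\le\mu^8$ and $|\arg\omega_\ell(n)|\le2/5$. Put
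\[
\boldsymbol\Delta_\ell=\mX^{\vu}_\ell\odot\omega_\ell\odot D_\ell\vv,\qquad
q_{i\ell}=\frac{\kappa'_{i\ell}a_{i\ell}(\boldsymbol\Delta)+\widehat\ve_i(\ell)}{a_{i\ell}(\mX^{\vu})}\qquad(i\in\cJ,\ \ell\in S).
\]
Let $\vsig$ be any random element of $\bigcup_\chi(\cK_\chi+\cK_{\chi_\star})$ with $\|\vsig\|_\nu\le2\|\vq\|_\nu$. Then, for an event $\cE'$ that holds w.h.p.,
\[
\big(\EE\big[1_{\cE'}\|\vv-\eta\,\cB_{\vu}(\vq-\vsig)\|_S^2\big]\big)^{1/2}\le(1-c)\|\vv\|_S+C_2\gamma\sqrt{M\Lambda^{11}/m}.
\]
\end{Lemma}

\begin{proof}
\emph{Mean.} The denominators of $\vq$ cancel in~\eqref{eq:B}, so~\eqref{eq:var} applies. The mean $\mathbf d=\EE\cB_{\vu}\vq$ satisfies
\[
\langle\mathbf d,\vf\rangle_S=\re\frac1N\sum_{\ell\in S}\nu_\ell\,b_\ell\,\langle\omega_\ell\odot D_\ell\vv,D_\ell\vf\rangle,\qquad b_\ell=\frac{|\rho|^2\chi_\star(\ell)\kappa_\ell^{\cJ}\,\overline{c_\ell}}{\zeta_\ell}.
\]
By Theorem~\ref{thm:init} and~\eqref{eq:batch}, $|b_\ell|\asymp1$ and $|\arg b_\ell|\le1/5$. So $\re(b_\ell\omega_\ell(n))\gtrsim1$, which gives $\langle\mathbf d,\vv\rangle_S\gtrsim\|\vv\|_S^2$. Also $\|\mathbf d\|_S\lesssim\|\vv\|_S$. For small $\eta$ and $c$ we conclude that
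\[
\|\vv-\eta\mathbf d\|_S\le(1-2c)\|\vv\|_S .
\]

\emph{Fluctuation.} Apply~\eqref{eq:var} with $(r,r')=(2,\infty)$ to each of the fewer than $2N$ basis vectors in Lemma~\ref{lem:geom}(2). By~\eqref{eq:H},
\[
\EE\|\cB_{\vu}\vq-\mathbf d\|_S^2\lesssim N\cdot\frac Nm\sum_{\ell\in S}\big(\|D_\ell\vv\|_2^2+\gamma^2N\big)\frac{\nu_\ell\Lambda^2}{N^2W}\le\frac{M\Lambda^2}m\big(\|\vv\|_S^2+\gamma^2\big).
\]

\emph{Source error.} Let $\cE'$ be the event that the following three statements hold:
\begin{itemize}
\item every numerator of $q_{i\ell}$ has squared modulus $\lesssim\Lambda^2(\|D_\ell\vv\|_2^2+\gamma^2N)$;
\item every denominator has modulus at least $N^{-12}$;
\item $\cB_{\vu}$ has norm $\lesssim\sqrt{M\Lambda^8/m}$ on each of the $N$ spaces $\cK_\chi+\cK_{\chi_\star}$.
\end{itemize}
This event holds w.h.p., by \eqref{eq:hyper} and Lemmas~\ref{lem:small} and~\ref{lem:cross}. Lemma~\ref{lem:small} also gives $\EE[1_{\cE'}\|\vq\|_\nu^2]\lesssim\Lambda^3(\|\vv\|_S^2+\gamma^2)$. Hence
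\[
\EE\big[1_{\cE'}\|\cB_{\vu}\vsig\|_S^2\big]\lesssim\frac{M\Lambda^{11}}m\big(\|\vv\|_S^2+\gamma^2\big).
\]
Minkowski's inequality and~\eqref{eq:large} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Condition on the batches before $\cJ_t$, and put $\vu=\vu_{t-1}$ and $\vv=\vu^\star-\vu$. Both $\vu$ and $\vu^\star$ lie in $\cU$, so $|\re D_\ell\vv|\le8\log\mu$ and $|\im D_\ell\vv|\le2/5$. The numbers $\omega_\ell(n)=\int_0^1e^{sD_\ell\vv(n)}\,ds$ therefore meet the conditions of Lemma~\ref{lem:step}, and they give $\boldsymbol\Delta_\ell=\mX^{\vu^\star}_\ell-\mX^{\vu}_\ell$.

By~\eqref{eq:gauge}, $\vr_t(\vu)=\vkap'_t+\vq$. Since $\vkap'_t$ competes in the choice of $\widehat\vkap_t$, the error $\vsig=\widehat\vkap_t-\vkap'_t$ satisfies $\|\vsig\|_\nu\le2\|\vq\|_\nu$. The projection in~\eqref{eq:update} is nonexpansive and fixes $\vu^\star$, so
\[
\|\vu_t-\vu^\star\|_S\le\|\vv-\eta\,\cB_{t,\vu}(\vq-\vsig)\|_S .
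\]
Let $\epsilon_t$ be the $L^2$ norm of $\|\vu_t-\vu^\star\|_S$ on the intersection of the first $t$ events $\cE'$. Then $\epsilon_0\lesssim1$, and Lemma~\ref{lem:step} gives
\[
\epsilon_t\le(1-c)\epsilon_{t-1}+C_2\gamma\sqrt{M\Lambda^{11}/m}.
\]
Iterate this inequality. For $\cE$, take the intersection of all $T$ events with those of~\eqref{eq:batch} and Theorem~\ref{thm:init}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We keep the conditioning of Appendix~\ref{app:conv}, with $\gamma=0$. Let $\Theta_{t,\chi}(\vu)$ be the component of $\vr_t(\vu)$ orthogonal to $\cK_{t,\chi}+\cK_{t,\chi_\star}$, and let $\Theta_\chi=(\Theta_{t,\chi})_{t\le T}$. Then
\[
\Theta_\chi(\vu^\star)=0,\qquad\|\Theta_\chi(\vu)\|\le\|\Psi_\chi(\vu)\|,\qquad\Theta_{\chi_\star}=\Psi_{\chi_\star}.
\]

\emph{Injectivity of the derivative.} Lemma~\ref{lem:step} controls one direction at a time. We obtain a bound for all directions by composing the $T$ linearized steps. Fix $\chi$ and put
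\[
\mJ_t=\mI+\eta\,\cB_{t,\vu^\star}\Theta_{t,\chi}'(\vu^\star).
\]
These maps are independent. We have $\vr_t'(\vu^\star)\vv=-\vq$, where $\vq$ is as in Lemma~\ref{lem:step} with $\vu=\vu^\star$ and $\omega\equiv1$. Thus $\mJ_t\vv=\vv-\eta\,\cB_{t,\vu^\star}(\vq-\vsig)$, where $\vsig$ is the orthogonal projection of $\vq$ onto $\cK_{t,\chi}+\cK_{t,\chi_\star}$.

Iterate that lemma and apply Markov's inequality. For a fixed unit vector $\vf$,
\[
\|\mJ_T\cdots\mJ_{t+1}\vf\|_S\le N^4(1-c)^{T-t}
\]
except with probability $2N^{-8}$. Take a union bound over an orthonormal basis, over $0\le t\le T$ and over $\chi$. Except with probability $4N^{-5}$, all the products satisfy $\|\mJ_T\cdots\mJ_{t+1}\|\le N^5(1-c)^{T-t}$. For $t=0$ this is at most $1/2$ when $C_1$ is large. The identity
\[
\mJ_T\cdots\mJ_1-\mI=\sum_{t=1}^T\mJ_T\cdots\mJ_{t+1}(\mJ_t-\mI)
\]
now shows that, for all $\vv\in V$ and all $\chi$,
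\begin{equation}\label{eq:inj}
\frac12\|\vv\|_S\le N^5\sum_{t=1}^T\|\cB_{t,\vu^\star}\|\,\|\Theta'_{t,\chi}(\vu^\star)\vv\|_\nu .
\end{equation}

\emph{Smoothness.} Except with probability $N^{-10}$, we have $\|\vg_i\|_\infty\le N$ and $|a_{i\ell}(\mX^{\star})|\ge N^{-12}$ for all $i$ and $\ell$. For $2\ell\ne0$ this follows from Lemma~\ref{lem:small}. For $\ell=0$, the variable is a sum of $N$ independent exponentials with means $\asymp1$. For $2\ell=0\ne\ell$, condition on one pixel from each pair $\{n,n+\ell\}$. The variable is then a real Gaussian whose variance is $\gtrsim N$ w.h.p.

Note that $|a_{i\ell}(\mX^{\vu^\star})|=|\rho|^{-2}|a_{i\ell}(\mX^\star)|$, that $\nu_\ell\gtrsim1/N$ on $S$, and that $\|\vu\|_\infty\lesssim N^{3/2}\|\vu\|_S$. Hence $\|\cB_{t,\vu^\star}\|\le N^{O(1)}$, and the denominators of $\vr_t$ stay above $N^{-13}$ on a ball of radius $N^{-O(1)}$ around $\vu^\star$. Together with~\eqref{eq:inj}, this gives an absolute constant $a\ge1$ such that, for all $\chi$:
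\begin{itemize}
\item the first two derivatives of $\Theta_\chi$ have norm at most $N^a$ wherever $\|\vu-\vu^\star\|_S\le N^{-a}$;
\item $\|\Theta_\chi'(\vu^\star)\vv\|\ge N^{-a}\|\vv\|_S$ for all $\vv\in V$.
\end{itemize}

\emph{Convergence and selection.} Put $r=N^{-4a}$. If $C_1$ is large, Theorem~\ref{thm:conv} and Markov's inequality give $\|\vu_T-\vu^\star\|_S\le r$, except with probability $N^{-10}$. On the ball of radius $3r$ around $\vu^\star$, Taylor's theorem gives
\begin{equation}\label{eq:sharp}
\|\Psi_\chi(\vu)\|\ge\|\Theta_\chi(\vu)\|\ge\tfrac12N^{-a}\|\vu-\vu^\star\|_S\qquad\text{for every }\chi .
\end{equation}
On the same ball $\|\Psi_{\chi_\star}'(\vu)^\dagger\|\le2N^a$. So a Gauss--Newton step for $\chi_\star$ turns an error $e$ into an error of at most $N^{2a}e^2\le e/2$. This run is never discarded, and after $J$ steps its residual is at most $N^a2^{-J}r$.

The selected endpoint has a residual no larger, and it lies within $3r$ of $\vu^\star$. By~\eqref{eq:sharp} its error is at most $2N^{2a}2^{-J}r\le2^{-J}$, whichever tilt produced it.

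At $\vu=\vu^\star$, the final formulas of Section~\ref{sec:exact} return a unimodular multiple of $\chi_0\odot\vx^\star$ and the kernels $\vs_i(\chi_0\,\cdot)$, because $\kappa_{10}=1$. By the lower bounds on $|a_{i\ell}|$, these formulas are $N^{O(1)}$-Lipschitz on a ball of radius $N^{-O(1)}$. Hence $J=O(\log(N/\epsilon))$ steps suffice. None of the events depends on $\epsilon$, and their failure probabilities add up to less than $N^{-4}$.
\end{proof}

\section{Proofs of the Remaining Results}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Convolve every $\vy_i$ with the uniform distribution on $w$ consecutive pixels. This gives an instance of~\eqref{eq:model} with new known operators and new kernels $\vs_i'$, and $\|\vs_i'\|_2^2\le1/w$. Their average $\vs'$ has mass at least $2/3$ on an interval $E$ of $2w$ pixels. So $\|\vs'\|_2^2\ge2/(9w)$, which gives $M\le9w/2$ and (A2) with constant $3$.

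A vector $\vf$ that is invariant under a nontrivial shift is invariant under a shift by some $t\in[N/3,N/2]$. The intervals $E$ and $E+t$ are disjoint, so
\[
\tfrac13\le\langle\vs'-\vf,\,1_E-1_{E+t}\rangle\le2\sqrt w\,\|\vs'-\vf\|_2 .
\]
Thus (A3) holds with constant $6$. Apply Theorem~\ref{thm:main} with $\max(\mu,6)$, and use the original data in the final division.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The kernel is $\vs_i(\chi)=\frac1{ND}|\sum_{n=0}^{D-1}\chi(n)|^2$. It is a probability vector with $W=(2D^2+1)/(3D)$.

Let $\chi\ne1$, and let $W'$ be the weight $\sum|\kappa_\ell|^2$ outside $\ker\chi$. Moving a nonzero lag of $\ker\chi$ one step towards $0$ leaves $\ker\chi$ and does not lower its weight. The lags $\pm1$ alone give $W'\ge1/2$. Hence $W\le1+2W'\le4W'$, which is~\eqref{eq:aper} with $\mu=2$.

By~\eqref{eq:lag}, the data are determined by $I(2D-1)$ real polynomials in $\vx\in\RR^{2N}$. If $I<2M/3$, then $I<N/D$, so $I(2D-1)<2N-2$. A polynomial map has locally constant rank at almost every point. At such a point its fiber contains a manifold of dimension at least two, whereas phases and tilts account for only finitely many circles.
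\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trip}]
Consider the rank-one tensor whose factors are the coordinate vectors of $n+\ell$ and $n$, and $\vh$. Its norm is $\|\vh\|_2$, and its image under $\mathcal A$ has squared norm
\[
E(n,\ell)=N\sum_i|\kappa_{i\ell}|^2\,|\vg_i(n+\ell)|^2|\vg_i(n)|^2 .
\]
We have $\sum_n|\vg_i(n+\ell)|^2|\vg_i(n)|^2\le\sum_n|\vg_i(n)|^4$, $\sum_\ell|\kappa_{i\ell}|^2=N\|\vs_i\|_2^2$ and $\kappa_{i0}=1$. So the average of $E(n,\ell)$ over all $(n,\ell)$ is at most $\max_i\|\vs_i\|_2^2$ times the average of $E(n,0)$ over $n$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
(1) On the event $\cE$ of Theorem~\ref{thm:conv}, we have $\widehat\vx/(\chi_0\odot\vx^\star)=\rho^{-1}e^{\vu_T-\vu^\star}$. By Theorem~\ref{thm:init}(1) and Lemma~\ref{lem:geom}(1), both errors are $\lesssim\|\vu_T-\vu^\star\|_S^2$. Off $\cE$ they are $\lesssim1$, where we regard Step 4 as undefined unless $|\vx_0|\equiv1$. The bound follows from Theorem~\ref{thm:conv}, since $m\asymp I/\Lambda$. The claim about $S$ is part of Theorem~\ref{thm:init}.

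(2) We use Assouad's method. Form $\lfloor N/2\rfloor$ disjoint pairs of pixels. For a sign vector $\theta$, let the field take the values $e^{\theta_k\epsilon}$ and $e^{-\theta_k\epsilon}$ on the $k$-th pair, and the value $1$ on any remaining pixel. Here $\epsilon=c'\gamma\sqrt{M/I}$ with a small $c'=c'(\mu)$, so that (A1) holds.

Flipping one sign changes at most four entries on each diagonal of $\vx\vx^H$, each by $O(\epsilon)$. Call this change $\boldsymbol\Delta$. The Kullback--Leibler divergence between the two joint laws of masks and data is
\[
\frac1{2\gamma^2N}\sum_{i,\ell}|\kappa_{i\ell}|^2\,\EE|a_{i\ell}(\boldsymbol\Delta)|^2\lesssim\frac{IW\epsilon^2}{\gamma^2N}=c'^2 .
\]
For small $c'$, Pinsker's inequality bounds their total variation distance by $1/2$. When $\theta$ is uniform, any guess of $\theta_k$ is therefore wrong with probability at least $1/4$.

Guess $\theta_k$ by comparing the two values of $|\widehat\vx|$ on the $k$-th pair. If the guess is wrong, the two errors in $\log|\widehat\vx|$ differ by at least $2\epsilon$. The pair then contributes at least $2\epsilon^2/N$ to $\mathrm{err}_{\rm amp}$, whatever the scale. Summing over the pairs gives $\EE\,\mathrm{err}_{\rm amp}\gtrsim\epsilon^2$ on average over $\theta$, and hence for some $\theta$.
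\end{proof}

\end{document}
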